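\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\Er}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Rk}{\mathcal R}
\newcommand{\sch}{\mathfrak s}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Limits of Operator Sketching for Iterative Data-Driven Reconstruction from Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched unrolling networks replace the forward operator by subsets of its rows and by coarse versions of it, and rely on training to recover the lost accuracy. We determine how accurate such networks can be. We consider Gaussian operators with an arbitrary block variance profile, in high dimension $d$, and bounded image priors whose denoising error concentrates. For every schedule of sketched calls, an explicit scalar recursion bounds from below the error of every network with $o(d^2)$ bits of weights. The weights may be trained on the operator itself. The subnetworks may be discontinuous, have unlimited memory, and choose subsets and resolutions adaptively. When the posterior-mean denoisers are Lipschitz, a plug-and-play scheme with no weights trained on the operator attains the bound. We deduce that, for statistically identical subsets, the cyclic order is optimal at every depth, and that $m$ subsets improve the final convergence rate per data pass by a factor of at most $2m/(m+1)$. The gain from image-domain sketching can be arbitrarily large. With $L$ resolution levels, we find the number of passes needed at each level to within a factor $4L$.
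\end{abstract}

\section{Introduction}

Much of the cost of iterative image reconstruction lies in applying the forward operator and its adjoint. Two classical remedies are to use one subset of the measurements at a time \cite{HL} and to work on a coarser grid. A more recent one is to unroll a few iterations into a network and train it \cite{GL,AO}. Tang, Xu, Mukherjee and Sch\"onlieb \cite{TXMS} combine all three. In X-ray CT, their learned stochastic primal-dual network (LSPD) and its doubly-sketched version (SkLSPD) come close to the accuracy of a full-batch network with a fraction of its operator calls.

It is not known how far these savings can go. As Tang et al.\ observe, the classical lower bounds of optimization concern whole classes of problems, and leave room for an algorithm learned for one operator to do much better. Their own upper and lower bounds describe one particular iteration. To evaluate sketching itself, one needs to know \emph{the smallest error that any trained network can reach with a given sequence of sketched calls}. We answer this question for Gaussian operators.

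\subsection{Contributions of this work}

\begin{itemize}
\item \textbf{The optimal error for every sketching schedule.}
We attach two numbers to each pair of a data subset and a resolution band. Each call updates one number, and the final state gives the optimal error (Theorems \ref{upper} and \ref{lower}). Designing an optimal sketched network thereby becomes a finite, deterministic scheduling problem.

\item \textbf{A lower bound that allows training on the operator.}
Any $o(d^2)$ bits of information about the operator give no improvement over plug-and-play denoising. This size condition is sharp (Section \ref{examples}).

\item \textbf{The exact value of ordered subsets.}
The cyclic order is at least as good as every random, learned or adaptive order. Its gain in the final convergence rate is less than two for every number of subsets (Theorem \ref{os}).

\item \textbf{The value of image-domain sketching.}
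We determine how often each resolution must be visited. At high accuracy, a gain beyond two requires returning to the coarse grids: a single coarse-to-fine progression does not achieve it (Theorem \ref{multi}).
\end{itemize}

\section{Background}

\subsection{Imaging Inverse Problems}

We observe
\begin{equation}\label{model}
b=Ax+\sigma w,\qquad A\in\R^{n\times d},\quad x\sim\pi_d,\quad w\sim N(0,I_n),\quad \sigma>0,
\end{equation}
where $A,x,w$ are independent. The rows are split into $m$ \emph{subsets} of sizes $n_i$. The image is split into $L$ orthogonal \emph{bands} $x_\ell\in\R^{d_\ell}$, for example wavelet scales ordered from coarse to fine. This divides $A$ into \emph{tiles} $A_{i\ell}\in\R^{n_i\times d_\ell}$.

The entries of $A$ are independent, and those of $A_{i\ell}$ have law $N(0,\lambda_{i\ell}/d)$ with $\lambda_{i\ell}>0$. The profile $\lambda_{i\ell}$ lets the operator attenuate some bands and lets different subsets emphasize different bands. We let $d\to\infty$ with $n_i/d\to\delta_i>0$ and $d_\ell/d\to\gamma_\ell>0$. The numbers $m,L,\sigma,\lambda_{i\ell}$ stay fixed, and $\delta=\sum_i\delta_i$.

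\subsection{Iterative Data-Driven Reconstruction}

\subsubsection{Plug-and-play and message passing}

Approximate message passing (AMP) \cite{DMM} alternates operator calls with denoising, and its error follows a scalar recursion. This is proved by Gaussian conditioning \cite{Bol,BM}, and has been extended to block variance profiles \cite{JM} and non-separable denoisers \cite{BMN}. Sequential updates were proposed in \cite{MKTZ}. Rossetti, Nazer and Reeves \cite{RNR} analyze AMP with partial row updates. For a spiked matrix model, they find numerically that round-robin updates are more efficient than random or full updates. The algorithm below is an asynchronous AMP in this tradition, and its analysis uses the same conditioning technique. Our main contribution is the converse.

\subsubsection{Deep unrolling and lower bounds}

The closest lower bounds are those of Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW}. They prove that Bayes AMP is optimal, iteration by iteration, among first-order methods for signals with i.i.d.\ entries. They also treat nonlinear measurements, which we do not. Their methods use full matrix products and regular (for example Lipschitz) nonlinearities that are independent of the matrix. This last condition excludes networks trained on $A$. Karan et al.\ \cite{KSCE} prove that unrolled networks can learn Bayes AMP, which does not address whether other trained networks can do better.

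Oracle lower bounds for finite sums \cite{WS} and linear systems \cite{BHSW,DEM} allow general algorithms. They give worst-case rates, and they assume that the algorithm starts with no information about the instance. To our knowledge, the optimal error was not previously known under subset or coarse calls, or with weights that depend on $A$.

\section{Iterative Operator Sketching Framework}

\subsection{Sketched Networks}

A \emph{forward call} on tile $(i,\ell)$ applies $A_{i\ell}$ to at most $q$ vectors. An \emph{adjoint call} does the same with $A_{i\ell}^T$. A \emph{network} with $K$ calls, width $q$ and $S$ bits of weights has two parts.
\begin{enumerate}
\item A training map, which produces $\theta(A)\in\{0,1\}^S$.
\item A reconstruction rule, which receives $\theta$ and $b$, makes $K$ calls, and returns $\hat x$. The tile, direction and vectors of each call, and the output, are arbitrary measurable functions of $\theta$, $b$, the earlier answers and an independent random seed.
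\end{enumerate}
Both parts may depend freely on $\pi_d$ and the model parameters, so only information about $A$ is counted in $S$. Training on data is covered, because the training map sees all of $A$ and can select the best weights. The sequence of tiles and directions is the \emph{schedule} $\sch$, which may be random.

We model a coarse operator as the restriction of $A$ to the first few bands. A layer of LSPD or SkLSPD then consists of forward calls followed by adjoint calls, on one subset and on all bands up to the chosen resolution. Full-batch unrolling and gradient-based plug-and-play methods are also networks in this sense.

\subsection{The Schedule Recursion}

For $t\in[0,\infty)^L$, consider the denoising problem with observation
\[
Y_t=(t_\ell x_\ell+\sqrt{t_\ell}\,Z_\ell)_{\ell\le L},\qquad Z\sim N(0,I_d).
\]
Its posterior-mean denoiser is $\D_t=\nabla\psi_t$, where
\[
\psi_t(y)=\log\int\exp\Big(\ip{y}{x}-\tfrac12\sum_\ell t_\ell\|x_\ell\|^2\Big)\,\pi_d(dx).
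\]
Let $\Er_\ell(t)$ be the limit of $\|\D_t(Y_t)_\ell-x_\ell\|^2/d$, as specified in A.1 below.

Each tile carries a signal-to-noise ratio $s_{i\ell}$ and a residual variance $e_{i\ell}$. We always write $t_\ell=\sum_i s_{i\ell}$. Start from $s_{i\ell}=0$ and $e_{i\ell}=\lambda_{i\ell}\Er_\ell(0)$, and process the schedule as follows:
\begin{equation}\label{se}
\begin{aligned}
\text{forward call on }(i,\ell):&\qquad e_{i\ell}\leftarrow\lambda_{i\ell}\Er_\ell(t),\\
\text{adjoint call on }(i,\ell):&\qquad s_{i\ell}\leftarrow\frac{\lambda_{i\ell}\delta_i}{\sigma^2+\sum_{\ell'}e_{i\ell'}}.
\end{aligned}
\end{equation}
At the end, put $\Rk(\sch)=\sum_\ell\Er_\ell(t)$.

\subsection{Tile-Wise Plug-and-Play}

The following scheme has width one and no weights trained on $A$.

\medskip
\noindent\textbf{Algorithm 1.} For every tile, set $v_{i\ell}=z_{i\ell}=0\in\R^{d_\ell}$ and $p_{i\ell}=y_{i\ell}=0\in\R^{n_i}$. Write $z=(\sum_i z_{i\ell})_{\ell\le L}$. For each call of the schedule, first update its scalar by \eqref{se}. If the scalar is unchanged, skip the call. Otherwise perform
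\begin{align*}
\text{forward:}&\quad v_{i\ell}\leftarrow\D_t(z)_\ell,
& p_{i\ell}&\leftarrow A_{i\ell}v_{i\ell}-e_{i\ell}y_{i\ell};\\
\text{adjoint:}&\quad y_{i\ell}\leftarrow\frac{b_i-\sum_{\ell'}p_{i\ell'}}{\sigma^2+\sum_{\ell'}e_{i\ell'}},
& z_{i\ell}&\leftarrow A_{i\ell}^Ty_{i\ell}+s_{i\ell}v_{i\ell}.
\end{align*}
Return $\hat x=\D_t(z)$.
\medskip

Only the sums $\sum_\ell p_{i\ell}$ are used. The forward calls of an SkLSPD layer can therefore be carried out by one product of the sketched operator with the increments of the $v_{i\ell}$. Its adjoint calls share one input and also need only one product.

\section{Theoretical Analysis}

\subsection{General Assumptions}

\noindent\textbf{A.1 (Concentration of the denoising error).} \emph{The prior is centered and $\|x\|^2\le Rd$ for a constant $R$. There are continuous functions $\Er_\ell$ such that, for each $t$ and $\ell$, $\|\D_t(Y_t)_\ell-x_\ell\|^2/d\to\Er_\ell(t)$ in probability.}

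\medskip
No independence between pixels or bands is required. Since extra noise cannot lower the minimum mean squared error, each $\Er_\ell$ is nonincreasing in every coordinate. By induction, the $s_{i\ell}$ are nondecreasing and the $e_{i\ell}$ are nonincreasing along any schedule.

\medskip
\noindent\textbf{A.2 (Stable denoisers).} \emph{The functions $\Er_\ell$ are positive. For each $t$, the Lipschitz constant of $\D_t$ is bounded in $d$.}

\medskip
This second assumption is used only to attain the bound. The Jacobian of $\D_t$ is the posterior covariance. Both assumptions therefore hold for images made of i.i.d.\ bounded centered patches of any fixed size, each with a nondegenerate component in every band. They also hold for Gaussian bands conditioned on $\|x\|^2\le Rd$ with $R$ large: the conditioning removes exponentially small mass and preserves strong log-concavity.

\subsection{Estimation Error Bounds}

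All proofs are in the appendix.

\begin{theorem}[Upper bound]\label{upper}
Assume A.1 and A.2. For every fixed finite schedule $\sch$, the output of Algorithm 1 satisfies $\|\hat x-x\|^2/d\to\Rk(\sch)$ in probability.
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Assume A.1 and fix $K$. Consider any sequence of networks with $K$ calls and $q(S+d)=o(d^2)$. Let $\sch$ be the schedule that the network actually follows. Then, for every $\ve>0$,
\[
\PP\big(\|\hat x-x\|^2/d\le\Rk(\sch)-\ve\big)\longrightarrow0 .
\]
\end{theorem}

Assign any positive costs to the calls. Under A.1 and A.2, the best error within a budget is then the minimum of $\Rk(\sch)$ over the deterministic schedules within that budget. End-to-end training, extra channels and adaptive scheduling cannot lower it.

The proof of Theorem \ref{lower} compares \eqref{model} with an experiment in which adjoint calls return noisy copies of $x$. In that experiment, forward calls are limited by how well $x$ can be estimated, and adjoint calls by how well the noise $w$ can be estimated. These limits give the two lines of \eqref{se}. Both hold with exponentially small failure probability, which is what lets us handle the weights.

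\subsection{The Gain from Subsets and from Coarse Grids}

In this subsection we assume A.1 and $\lambda_{i\ell}=\lambda_\ell$. Put $\lambda=(\lambda_\ell)_\ell$ and
\[
\phi(t)=\frac{\delta}{\sigma^2+\sum_\ell\lambda_\ell\Er_\ell(t)} .
\]
Full-batch layers iterate $t\leftarrow\phi(t)\lambda$. They increase to the smallest fixed point $t^*=\phi^*\lambda$, and by induction every schedule has $t\le t^*$. The \emph{excess error} of a schedule is $\Rk(\sch)-\sum_\ell\Er_\ell(t^*)$.

A call on tile $(i,\ell)$ counts as $\delta_i/\delta$ of a forward or adjoint \emph{pass} over band $\ell$. Lower bounds on passes below hold for each direction separately. The statements concern the recursion, so the limit $d\to\infty$ precedes the limit $\ve\to0$. For rates we need one more condition.

\medskip
\noindent\textbf{A.3 (Nondegenerate fixed point).} \emph{The $\Er_\ell$ are $C^1$ near $t^*$, the numbers $\rho_\ell=\lambda_\ell\partial_\ell\phi(t^*)$ are positive, and $\rho=\sum_\ell\rho_\ell<1$.}

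\medskip
Under A.3, full-batch layers reach excess error $\ve$ in $(1+o(1))\log(1/\ve)/\log(1/\rho)$ passes.

\begin{theorem}[Ordered subsets]\label{os}
Let $L=1$, $\lambda_1=1$ and $\delta_i=\delta/m$. Define $t^{(0)}=0$ and
\[
t^{(k)}=\frac1m\sum_{j=1}^{\min(k,m)}\phi(t^{(k-j)}).
\]
\begin{enumerate}
\item[(a)] The minimum of $\Rk$ over schedules with at most $k$ adjoint calls is $\Er_1(t^{(k)})$. It is attained by $k$ forward--adjoint layers in cyclic order.
\item[(b)] Under A.3, let $\zeta\in(0,1)$ solve $\frac\rho m\sum_{j=1}^m\zeta^{-j}=1$. The least number of passes that reaches excess error $\ve$ is $(1+o(1))\log(1/\ve)/(m\log(1/\zeta))$. The gain over full batch satisfies
\[
\frac{m\log\zeta}{\log\rho}\le\frac{2m}{m+1},
\]
with equality in the limit $\rho\to1$.
\end{enumerate}
\end{theorem}

The factor two is familiar from the comparison of the Gauss--Seidel and Jacobi iterations \cite{Young}. Here it bounds all the trained nonlinear networks of Theorem \ref{lower}.

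\begin{theorem}[Double sketching]\label{multi}
Assume A.3, with any $m$ and any subset sizes. Put
\[
r_\ell=\log\Big(1+\frac{1-\rho}{\rho_\ell}\Big).
\]
\begin{enumerate}
\item[(a)] Every schedule with excess error at most $\ve$ makes at least $(1-o(1))\log(1/\ve)/(2r_\ell)$ passes over band $\ell$, for every $\ell$.
\item[(b)] One schedule reaches excess error $\ve$ with at most $(1+o(1))\,2L\log(1/\ve)/r_\ell$ passes in each direction over band $\ell$, for all $\ell$ simultaneously.
\item[(c)] Suppose a schedule first avoids band $L$, and afterwards always calls all bands of a subset together. To reach excess error $\ve$, its second phase needs at least $(1-o(1))\log(1/\ve)/(2\log(1/\rho))$ passes.
\end{enumerate}
\end{theorem}

The schedule in (b) is optimal within a factor $4L$, whatever cost is assigned to a pass over each band. It revisits each band at its own frequency, as a multigrid cycle does. Part (c) covers the coarse-to-fine design of SkLSPD.

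\section{Examples}\label{examples}

\paragraph{An $m$-fold gain in the early layers.}
For $m=4$, the value used in \cite{TXMS}, the final gain in Theorem \ref{os} is at most $1.6$. The early gain can be larger. Take standard Gaussian pixels, so that $\Er_1(t)=1/(1+t)$, and let $\sigma\to0$ at fixed depth $k$. Then $\phi(t)\to\delta(1+t)$. Cyclic layers give $t^{(k)}\ge(\delta/m)^k$, while full-batch layers give $1+t\le(1+\delta)^k$. As $\delta\to\infty$, a subset layer thus gains almost as many decibels as a full layer.

\paragraph{An unbounded gain from coarse grids.}
Take two Gaussian bands with $\lambda_\ell=1$ and variances $\omega_\ell/(1-\omega_\ell)$, where $0<\omega_\ell<1$. Choose $\delta=\sigma^2+\sum_\ell\gamma_\ell\omega_\ell$. Then $t^*=(1,1)$ and $\rho_\ell=\gamma_\ell\omega_\ell^2/\delta$. Let $\omega_1\to1$ and $\omega_2,\sigma\to0$. We get $\rho\to1$, $r_1\sim\log(1/\rho)$ and $r_2\ge\log(1/\omega_2)\to\infty$. If a pass over band $\ell$ costs $\gamma_\ell$, the optimal gain over full batch lies asymptotically between $1/(4\gamma_1)$ and $2/\gamma_1$.

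\paragraph{The condition $S=o(d^2)$ is sharp.}
Take bounded nondegenerate i.i.d.\ pixels and $k\ge1$ cyclic layers. Store $\kappa d$ rows of the first subset to accuracy $\kappa^2$ in operator norm. A volume bound shows that $O(\kappa\log(1/\kappa))d^2$ bits suffice. Treat these rows as a separate subset, whose calls are simulated from the weights, and give it one extra final layer. In \eqref{se} this raises $t$ by a positive multiple of $\kappa$, and so lowers the error by order $\kappa$. The steps of Algorithm 1 are Lipschitz uniformly in $\kappa$, so quantization changes the error by only $O(\kappa^2)$. Hence $cd^2$ bits beat the bound, for every $c>0$.

\section{Conclusion}

For Gaussian operators, the recursion \eqref{se} gives the best accuracy of trained sketched networks at every depth. It separates the roles of the three ingredients. Training needs to supply only the denoisers, subsets give less than a factor two in the final rate, and coarse grids give a gain governed by the numbers $r_\ell$. The results are asymptotic, with fixed numbers of calls and tiles. They do not cover deterministic operators such as the Radon transform, whose structure a network may exploit. Finding the corresponding limits for those operators remains open.

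\section{Appendix}

\subsection{Preliminaries}

Constants $C$ depend only on the model, and $P_V$ denotes orthogonal projection onto $V$. A \emph{typical set} is a sequence of sets $\X$ with $\pi_d(\X)\to1$. Exponential bounds are asserted for all large $d$, uniformly over the procedures considered. We use standard Gaussian and chi-square concentration, including $\PP(\|A\|>C)\le e^{-d}$.

For $\eta\le1$ and $N\le C\eta d$, summing the weights $e^{-\sqrt\eta\|a\|^2}$ gives
\begin{equation}\label{count}
\#\{a\in\mathbb Z^N:\|a\|^2\le Cd\}\le e^{C\sqrt\eta d}(1+2/\sqrt\eta)^N\le e^{3C\sqrt\eta d}.
\end{equation}

\paragraph{Gaussian conditioning.}
A \emph{query} applies a tile or its transpose to one vector. For each tile, let $V=V_{i\ell}$ and $U=U_{i\ell}$ be the spans of its forward and adjoint queries so far. By Gram--Schmidt, we may assume that a new query is a unit vector $v\perp V$ or $u\perp U$. Its answer is determined by the earlier answers and the \emph{innovation}
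\[
h=P_{U^\perp}A_{i\ell}v\qquad\text{or}\qquad g=P_{V^\perp}A_{i\ell}^Tu .
\]
Each query splits one rank-one term from the unobserved part, so
\begin{equation}\label{split}
A_{i\ell}=\bar A_{i\ell}+P_{U^\perp}A_{i\ell}P_{V^\perp},\qquad \bar A_{i\ell}=\sum hv^T+\sum ug^T .
\end{equation}
Suppose the input of the procedure is independent of $A$. Induction and rotation invariance then give two facts. Given the past, each innovation is a centered isotropic Gaussian of variance $\lambda_{i\ell}/d$ on its subspace. Given all answers, the last terms in \eqref{split} are distributed as the same compressions of an independent copy of $A$.

\medskip
The first lemma turns A.1 into an exponential bound.

\begin{lemma}\label{ball}
For all $t,\ell$ and $\ve>0$ there are $c,\eta>0$ and a typical set $\X$ with the following property. If $V\subset\R^{d_\ell}$ has dimension at most $\eta d$ and is a randomized function of $Y_t$, then
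\[
\PP\big(x\in\X,\ \dist(x_\ell,V)^2\le d(\Er_\ell(t)-\ve)\big)\le e^{-cd}.
\]
\end{lemma}

\begin{proof}
Let $t(u)$ be $t$ with its $\ell$th coordinate increased by $u$. Choose $\kappa>0$ with $\Er_\ell(t(\kappa))\ge\Er_\ell(t)-\ve/8$. Obtain $Y_{t(\kappa)}$ by adding $\Delta=\kappa x_\ell+\sqrt\kappa Z'$ to band $\ell$ of $Y_t$, with $Z'$ a fresh standard Gaussian. Bayes' rule gives
\[
\jmath:=\log\frac{p(\Delta\mid x)}{p(\Delta\mid Y_t)}
=\ip{\Delta}{x_\ell}-\frac\kappa2\|x_\ell\|^2-\psi_{t(\kappa)}(Y_{t(\kappa)})+\psi_t(Y_t).
\]
Direct differentiation shows that $\partial_{t_\ell}\psi+\frac12\operatorname{tr}\nabla_\ell^2\psi=-\frac12\|\nabla_\ell\psi\|^2$. Gaussian integration by parts then yields the pointwise form of the I-MMSE identity \cite{GSV}:
\begin{equation}\label{immse}
\E[\jmath\mid x]=\frac12\int_0^\kappa\E\big[\|x_\ell-\D_{t(u)}(Y_{t(u)})_\ell\|^2\,\big|\,x\big]\,du .
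\end{equation}
By A.1 and bounded convergence, $\E[\jmath\mid x]/d\to\frac12\int_0^\kappa\Er_\ell(t(u))\,du$ in $L^1$. Hence
\[
\X=\big\{x:\ \E[\jmath\mid x]\ge\tfrac{\kappa d}2(\Er_\ell(t)-\ve/4)\big\}
\]
is typical. Given $x$, the variable $\jmath$ is an $O(\sqrt d)$-Lipschitz function of $(Z,Z')$, because $\|\nabla\psi\|\le\sqrt{Rd}$. Its deviations of order $d$ are therefore exponentially unlikely.

Let $f$ be any randomized function of $Y_t$. Let $\Lambda$ be the $N(\kappa f,\kappa I)$ density at $\Delta$, divided by $p(\Delta\mid Y_t)$. Then $\E\Lambda=1$ and
\[
\log\Lambda=\jmath-\frac\kappa2\|f-x_\ell\|^2+\sqrt\kappa\ip{Z'}{f-x_\ell}.
\]
Consider the event that $x\in\X$ and $\|f-x_\ell\|^2\le d(\Er_\ell(t)-\ve/2)$. Since $Z'$ is independent of $(f,x)$, on this event we have $\log\Lambda\ge\kappa\ve d/16$, apart from a set of exponentially small probability. By Markov's inequality the event has probability at most $e^{-2cd}$, for some $c>0$ independent of $f$.

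Finally, take a $\sqrt{\ve d/2}$-net of the ball of radius $\sqrt{Rd}$ in $V$. It has at most $(1+\sqrt{8R/\ve})^{\eta d}$ points. If $\dist(x_\ell,V)^2\le d(\Er_\ell(t)-\ve)$, then by Pythagoras one net point $f$ satisfies the preceding inequality. A union bound with $\eta$ small finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Write $f\approx f'$ if $\|f-f'\|/\sqrt d\to0$ in probability. We construct standard Brownian motions $B_{i\ell}$ in $\R^{d_\ell}$ and $B'_{i\ell}$ in $\R^{n_i}$, independent of each other and of $(x,w)$, such that after every call
\begin{equation}\label{bm}
z_{i\ell}\approx s_{i\ell}x_\ell+B_{i\ell}(s_{i\ell}),\qquad
A_{i\ell}x_\ell-p_{i\ell}\approx B'_{i\ell}(e_{i\ell}).
\end{equation}
Then $z$ is close to a vector with the law of $Y_t$ given $x$, and A.1 and A.2 prove the theorem.

Initially \eqref{bm} holds because $\|x_\ell\|^2/d\to\Er_\ell(0)$. We proceed by induction, constructing each Brownian value when it is first needed.

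Fix the tile of the next call and drop its indices. Put $[f,f']=\lambda\ip{f}{f'}/d$. Index the successive errors $x_\ell-v$ of this tile by the values of $e$ that accompany them, and call them $\chi(e)$. The first is $x_\ell$. Index its successive dual vectors as $y(s)$, with $y(0)=0$. Let $\bar s(e)$ be the value of $s$ when $e$ was set, and $\bar e(s)$ the value of $e$ when $s$ was set. In this notation, \eqref{bm} reads
\begin{equation}\label{bm2}
A\chi(e)+e\,y(\bar s(e))\approx B'(e),\qquad A^Ty(s)-s\,\chi(\bar e(s))\approx B(s).
\end{equation}

We claim the following limits in probability for all vectors formed so far, including the one about to be queried:
\begin{align}
[\chi(e),\chi(e')]&\to e\wedge e', & [\chi(e),B(s)]&\to-e\,(s\wedge\bar s(e)),\label{g1}\\
[y(s),y(s')]&\to s\wedge s', & [y(s),B'(e)]&\to s\,(e\wedge\bar e(s)).\label{g2}
\end{align}
By \eqref{bm}, each nonzero dual vector is close to $(\sigma w_i+\sum_{\ell'}B'_{i\ell'}(e_{i\ell'}))/(\sigma^2+\sum_{\ell'}e_{i\ell'})$, evaluated at its time of formation. The law of large numbers gives \eqref{g2}.

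For \eqref{g1}, use A.2 to replace the denoiser inputs by their Brownian versions. The sum $z$ is sufficient for $x$ among all the observations $ux_{\ell'}+B_{i'\ell'}(u)$ with $u\le s_{i'\ell'}$. Any function $f$ of these observations is therefore a randomized function of $z$. Apply Lemma \ref{ball} to $\operatorname{span}(v,f)$ and compare with $\|x_\ell-v\|^2/d\to\Er_\ell(t)$. It follows that the projection of $x_\ell-v$ onto this span is $\approx0$. Taking for $f$ an earlier estimate gives the first limit. Taking $f=sx_\ell+B(s)$ gives the second for $s\le\bar s(e)$. Later increments of $B$ are independent of the error and contribute nothing.

Now condition on $x$, $w$ and all products so far, including the products $A_{i\ell}x_\ell$. The tile is known on the span $V$ of the earlier errors and the span $U$ of the earlier dual vectors, and is fresh elsewhere. Skipped calls add no vectors, so the earlier values of $e$ are distinct and positive, as are the earlier nonzero values of $s$. The limiting Gram matrices in \eqref{g1} and \eqref{g2} are thus nonsingular. Consequently, a vector asymptotically orthogonal to the spanning vectors has projection $\approx0$ on their span.

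\emph{Forward call, changing $e^-$ to $e$.} Put $\Delta=\chi(e)-(e/e^-)\chi(e^-)$. By \eqref{g1}, $P_V\Delta\approx0$ and $[\Delta,\Delta]\to e(1-e/e^-)$. Let
\[
M=A\Delta+e\big(y(\bar s(e))-y(\bar s(e^-))\big).
\]
For every earlier $s$, equations \eqref{bm2} and \eqref{g1} give $[y(s),A\Delta]\to-es+e(s\wedge\bar s(e^-))$. By \eqref{g2}, the second term of $M$ cancels this limit. So $P_UM\approx0$, and conditioning gives $M\approx\sqrt{e(1-e/e^-)}\,Z$ for a fresh standard Gaussian $Z$. Define
\[
B'(e)=(e/e^-)B'(e^-)+\sqrt{e(1-e/e^-)}\,Z .
\]
This is the Brownian bridge law, and \eqref{bm2} follows.

\emph{Adjoint call, changing $s^-$ to $s$.} Put $\Delta=y(s)-y(s^-)$. By \eqref{g2}, $P_U\Delta\approx0$ and $[\Delta,\Delta]\to s-s^-$. Let
\[
M=A^T\Delta-s\chi(\bar e(s))+s^-\chi(\bar e(s^-)).
\]
For every earlier $e$, equations \eqref{bm2} and \eqref{g2} give $[\chi(e),A^T\Delta]\to s(e\wedge\bar e(s))-s^-(e\wedge\bar e(s^-))$. By \eqref{g1}, the other terms cancel this limit. So $P_VM\approx0$ and $M\approx\sqrt{s-s^-}\,Z$ with $Z$ fresh. Setting $B(s)=B(s^-)+\sqrt{s-s^-}\,Z$ completes the induction. \qed

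\subsection{Proof of Theorem \ref{lower}}

In the first three steps we consider deterministic procedures that receive $b$, have no weights, and make at most $N=\lfloor\eta d\rfloor$ queries. Random seeds are handled by conditioning on them. The transcript $\T$ consists of $b$ and the innovations. The $j$th adjoint query is the unit vector $u_j$, viewed in $\R^n$. It is made on a tile with band $\ell_j$, variance parameter $\lambda^{(j)}$ and current forward span $V_j$.

\subsubsection{Step 1: decoupling the adjoint}

For a fixed $a\in\R^N$, define an experiment $\Q_a$ as follows. Let $F$ have the law of $A$, and set $b=Fx+\sigma w$. Forward innovations are $P_{U^\perp}F_{i\ell}v$. The $j$th adjoint innovation is $g_j=P_{V_j^\perp}o_j$, where
\[
o_j=\frac{\lambda^{(j)}a_j}{d}\,x_{\ell_j}+\sqrt{\frac{\lambda^{(j)}}d}\,Z_j
\]
and the $Z_j$ are fresh standard Gaussians. Thus $o_j$ observes one band at signal-to-noise ratio $\lambda^{(j)}a_j^2/d$. For $\beta>0$, let
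\[
\mathcal C_a=\Big\{\sum_j\big(a_j-\ip{u_j}{w}/\sigma\big)^2\le\beta^2d\Big\},
\]
where the sum runs over the adjoint queries actually made.

\begin{lemma}\label{decouple}
For every $\beta>0$ there is $c_\beta>0$ such that, for all sufficiently small $\eta$ and every event $\mathcal A$ determined by $(x,\T)$,
\[
\PP(\mathcal A)\le e^{C\sqrt\eta d}\Big(\sup_a\Q_a(\mathcal A\cap\mathcal C_a)+e^{-c_\beta d}\Big).
\]
\end{lemma}

\begin{proof}
Fix $x$. As reference measure for $\T$, take Lebesgue measure for $b$ and, given $b$, the law of the innovations for a matrix independent of $b$. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density, and define
\begin{gather*}
\tilde b=b-\sum_{\text{forward}}\ip{v}{x_\ell}h,\qquad
\xi_j=\ip{g_j}{x_{\ell_j}},\qquad
\kappa_j=\frac{\lambda^{(j)}}d\|P_{V_j^\perp}x_{\ell_j}\|^2\le C,\\
\Sigma=\sigma^2I+\bigoplus_i\sum_\ell\frac{\lambda_{i\ell}}d\dist(x_\ell,V_{i\ell})^2P_{U_{i\ell}^\perp},\qquad
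\Sigma'=\Sigma+\sum_j\kappa_ju_ju_j^T .
\end{gather*}
The spans in $\Sigma$ are the final ones. Under $\PP$, the density of $\T$ is the average of $\varphi_{\sigma^2I}(b-Ax)$ over the unobserved terms of \eqref{split}. It equals
\[
p=\varphi_\Sigma\Big(\tilde b-\sum_j\xi_ju_j\Big).
\]

Under $\Q_a$, decompose $F$ as in \eqref{split}, with $g'_j=P_{V_j^\perp}F_{i\ell}^Tu_j$ in place of $g_j$. For $b$ independent of $F$, the forward innovations and the $g'_j$ are successively fresh Gaussians. Their subspaces depend only on the transcript, which does not involve the $g'_j$. Given $\T$, the $g'_j$ are therefore still independent centered Gaussians. Averaging over them replaces $\Sigma$ by $\Sigma'$. Including the likelihood ratios of the $g_j$, we obtain the density
\[
p_a=\varphi_{\Sigma'}(\tilde b)\exp\sum_j\big(a_j\xi_j-\tfrac12\kappa_ja_j^2\big).
\]

Put $\omega=(\Sigma')^{-1}\tilde b$ and $a_j^*=\ip{u_j}{\omega}$, with $a^*_j=0$ for unused indices. For $z=\tilde b-\sum_j\xi_ju_j$, convexity gives
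\[
\tfrac12z^T\Sigma^{-1}z\ \ge\ \ip{\omega}{z}-\tfrac12\omega^T\Sigma\omega
\ =\ \tfrac12\tilde b^T(\Sigma')^{-1}\tilde b-\sum_j\big(a^*_j\xi_j-\tfrac12\kappa_j(a_j^*)^2\big).
\]
Also $\det\Sigma'/\det\Sigma\le\prod_j(1+\kappa_j/\sigma^2)$. Hence $p\le C^Np_{a^*}$. Rounding $a_j^*$ to the better of its two neighboring integers lowers the exponent by at most $\kappa_j/8$. Integrating over $\T$ and $x$, we get
\begin{equation}\label{sum}
\PP(\mathcal A)\le C^N\sum_{a\in\mathbb Z^N}\Q_a\big(\mathcal A,\ \|a-a^*\|_\infty\le1\big).
\end{equation}

Under $\Q_a$ and given $(x,\T)$, the law of $Fx$ is the Gaussian $N(b-\tilde b,\Sigma'-\sigma^2I)$ reweighted by $\varphi_{\sigma^2I}(b-Fx)$. So $w$ is conditionally Gaussian, with mean $\sigma\omega$ and covariance at most $I$. By Jensen's inequality,
\[
\E_{\Q_a} e^{\sigma^2\|\omega\|^2/4}\le\E e^{\|w\|^2/4}=2^{n/2}.
\]
The queries on one tile are orthonormal, so $\sum_ju_ju_j^T\preceq LI$ and $\|a^*\|^2\le L\|\omega\|^2$. The term indexed by $a$ in \eqref{sum} is therefore at most $2^{n/2}\exp(-\sigma^2(\|a\|^2/2-N)/(4L))$. For large $C$, the terms with $\|a\|^2>Cd$ sum to at most $e^{-d}$. The other terms are counted by \eqref{count}.

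Finally, $(\ip{u_j}{w}/\sigma-a_j^*)_j$ is conditionally a centered Gaussian of dimension at most $N$, with covariance at most $L\sigma^{-2}I$. For small $\eta$, its norm exceeds $\beta\sqrt d/2$ with exponentially small probability, at a rate independent of $\eta$. Outside that event, $\|a-a^*\|_\infty\le1$ implies $\mathcal C_a$ as soon as $\sqrt\eta\le\beta/2$.
\end{proof}

\subsubsection{Step 2: estimating the image and the noise}

At any stage of a run under $\Q_a$, put
\[
\hat s_{i\ell}=\frac{\lambda_{i\ell}}d\sum_{j\text{ on }(i,\ell)}a_j^2,\qquad
\hat t_\ell=\sum_i\hat s_{i\ell},\qquad
\hat e_{i\ell}=\frac{\lambda_{i\ell}}d\dist(x_\ell,V_{i\ell})^2 .
\]
The next two lemmas hold uniformly in $a$. We state them for the end of a run. They apply to an intermediate stage by stopping the procedure there.

\begin{lemma}\label{image}
For all $t,\ell$ and $\ve>0$ there are $c,\eta>0$ and a typical set $\X$ such that every subspace $V$ of dimension at most $\eta d$ determined by $\T$ satisfies
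\[
\Q_a\big(x\in\X,\ \hat t\le t,\ \dist(x_\ell,V)^2\le d(\Er_\ell(t)-\ve)\big)\le e^{-cd}.
\]
\end{lemma}

\begin{proof}
The data $b$ and the forward answers carry some information on $x$, which we first remove. Append orthonormal forward queries until each tile has exactly $N$ of them, $v_{i\ell1},\dots,v_{i\ell N}$. Enlarge the transcript to contain the $o_j$ and the full products $f_{i\ell k}=F_{i\ell}v_{i\ell k}$.

Given $x$, take as reference Lebesgue measure for $b$, independent $N(0,\lambda_{i\ell}I/d)$ laws for the $f_{i\ell k}$, and the $\Q_a$ conditional laws for the $o_j$. As in Step 1, the density of $\Q_a$ is
\begin{equation}\label{dens}
\prod_i\varphi_{\mu_iI}\Big(b_i-\sum_{\ell,k}\alpha_{i\ell k}f_{i\ell k}\Big),\qquad
\alpha_{i\ell k}=\ip{v_{i\ell k}}{x_\ell}.
\end{equation}
Here $\mu_i=\sigma^2+\sum_\ell\hat e_{i\ell}\in[\sigma^2,C]$ is computed after the appended queries, and $\|\alpha\|^2\le mRd$.

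Independent unbiased rounding of the $\alpha_{i\ell k}$ to integers raises the $i$th squared residual by at most $\frac14\sum_{\ell,k}\|f_{i\ell k}\|^2$ in expectation. On $\{\|F\|\le C\}$, some rounding $\alpha'$ therefore loses at most a factor $e^{CN}$ in \eqref{dens}. Rounding each $\mu_i$ up to a multiple $\mu'_i$ of $1/d$ loses a bounded factor. By \eqref{count}, at most $e^{C\sqrt\eta d}$ pairs $(\alpha',\mu')$ arise. It follows that the probability in the lemma is at most $e^{-d}$ plus $e^{C\sqrt\eta d}$ times its largest value under \eqref{dens} with \emph{deterministic} parameters $(\alpha',\mu')$.

With deterministic parameters, \eqref{dens} is a probability law under which $b$ and the array $(f_{i\ell k})$ are independent of $x$. The procedure then sees $x$ only through the $o_j$. Realize these as rescaled successive increments of the paths $u\mapsto ux_\ell+B_\ell(u)$, with independent Brownian motions $B_\ell$, and use fresh noise when $a_j=0$. On $\{\hat t\le t\}$, path $\ell$ is read only up to time $t_\ell$. Given their endpoints $Y_t$, these path segments are bridges independent of $x$. On this event, $V$ thus agrees with a randomized function of $Y_t$. Apply Lemma \ref{ball} and take $\eta$ small.
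\end{proof}

\begin{lemma}\label{noise}
For every $\ve>0$ there are $c,\eta>0$ such that, for each tile,
\[
\Q_a\bigg(\frac{\|P_{U_{i\ell}}w_i\|^2}{\sigma^2d}>\frac{\delta_i}{\sigma^2+\sum_{\ell'}\hat e_{i\ell'}}+\ve\bigg)\le e^{-cd}.
\]
\end{lemma}

\begin{proof}
Condition on $x$, $b$, the $Z_j$ and the full forward products. These determine $U_{i\ell}$, the number $\mu_i=\sigma^2+\sum_{\ell'}\hat e_{i\ell'}$, and the sum
\[
\sum_{\ell'}F_{i\ell'}P_{V_{i\ell'}^\perp}x_{\ell'}+\sigma w_i .
\]
Before reweighting by the likelihood of $b$, the first term is $N(0,(\mu_i-\sigma^2)I)$. So $w_i$ is conditionally Gaussian with covariance $(1-\sigma^2/\mu_i)I$.

A noncentral chi-square variable stochastically dominates the central one, and $\dim U_{i\ell}\le\eta d$. For any $\ve'>0$ and small $\eta$, outside an exponentially unlikely event we therefore have
\[
\|P_{U_{i\ell}^\perp}w_i\|^2\ge(1-\sigma^2/\mu_i)n_i-\ve'd,\qquad \|w_i\|^2\le n_i+\ve'd .
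\]
Subtract, and take $\ve'=\sigma^2\ve/3$.
\end{proof}

\subsubsection{Step 3: procedures without weights}

\begin{proposition}\label{core}
Fix a schedule $\sch$ and $\ve>0$. There are $c,\eta>0$ and a typical set $\X$ with the following property. Suppose a procedure first makes a list of queries fixed in advance and then makes calls following $\sch$, with at most $\eta d$ queries in total. Then
\[
\PP\big(x\in\X,\ \|\hat x-x\|^2\le d(\Rk(\sch)-\ve)\big)\le e^{-cd}.
\]
\end{proposition}

\begin{proof}
Let stage $0$ be the end of the fixed list, and stage $k$ the end of the $k$th call. Let $s^k,e^k,t^k$ be the states of \eqref{se}. We prove the following by induction on $k$.

\emph{For every $\alpha>0$ there are $\beta,\eta,c>0$ and a typical set $\X$ such that, for every $a$, the inequalities}
\begin{equation}\label{ind}
\hat s_{i\ell}\le s^k_{i\ell}+\alpha,\qquad \hat e_{i\ell}\ge e^k_{i\ell}-\alpha\qquad\text{for all }i,\ell
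\end{equation}
\emph{hold at stage $k$ on $\{x\in\X\}\cap\mathcal C_a$, outside a set of $\Q_a$-probability at most $e^{-cd}$.}

Decreasing $\beta$ or $\eta$ and intersecting typical sets preserve this statement. On $\mathcal C_a$, the triangle inequality gives, at every stage,
\begin{equation}\label{tri}
\sqrt{\hat s_{i\ell}/\lambda_{i\ell}}\le\frac{\|P_{U_{i\ell}}w_i\|}{\sigma\sqrt d}+\beta .
\end{equation}

At stage $0$ the spaces $U_{i\ell}$ are deterministic, so $\|P_{U_{i\ell}}w_i\|^2$ is chi-square with at most $\eta d$ degrees of freedom. By \eqref{tri}, we can ensure $\hat s_{i\ell}\le\alpha'$ for any chosen $\alpha'\in(0,\alpha]$. Lemma \ref{image} at $t=m\alpha'\mathbf 1$ and the continuity of $\Er_\ell$ then give the bound on $\hat e_{i\ell}$, if $\alpha'$ is small.

For the inductive step, use the statement at stage $k-1$ with a small tolerance $\alpha'$. A forward call changes only one $\hat e_{i\ell}$. Its bound follows from Lemma \ref{image} at $t^{k-1}+m\alpha'\mathbf 1$ and continuity. An adjoint call changes only one $\hat s_{i\ell}$. Its bound follows from \eqref{tri}, Lemma \ref{noise} and $\hat e_{i\ell'}\ge e^{k-1}_{i\ell'}-\alpha'$, with $\beta$ small. This proves \eqref{ind}.

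At the last stage, apply Lemma \ref{image} in the same way to $\operatorname{span}(\hat x_\ell)$ for each $\ell$. The event $\mathcal A$ of the proposition then satisfies $\sup_a\Q_a(\mathcal A\cap\mathcal C_a)\le e^{-c'd}$ for some $c'>0$. With $\beta$ and $c'$ fixed, decrease $\eta$ until $C\sqrt\eta<\frac12\min(c',c_\beta)$, and apply Lemma \ref{decouple}.
\end{proof}

\subsubsection{Step 4: trained weights}

We use the multi-instance argument for advice in query complexity \cite{Aar,CGLQ}: the same weights must serve many independent test images.

There are finitely many schedules of length $K$, so fix one, $\sch$. Take $c,\eta,\X$ from Proposition \ref{core}. Call a run \emph{successful} if it follows $\sch$, has $x\in\X$, and has squared error at most $d(\Rk(\sch)-\ve)$. A run that departs from $\sch$ may be completed with zero queries. We must show that the probability of success tends to zero.

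Fix a weight string, independently of $A$. Run the network on
\[
J=\Big\lfloor\frac{\eta d}{2(qK+mL)}\Big\rfloor
\]
independent images, noises and seeds, with the same $A$. Since $q=o(d)$, we have $J\to\infty$. A completed run, including the generation of its data, can be simulated with $qK+mL$ queries.

Condition on the images, noises, seeds and query answers of the earlier runs. By \eqref{split}, $A$ is then a known matrix $\bar A$ of rank at most $\eta d/2$ plus fresh compressed Gaussian tiles. We claim that, if $\|\bar A\|\le C$ and $\eta$ is small, the next run succeeds with conditional probability $p\le e^{-cd/4}$.

Take a fresh copy $A'$ of the operator and query it on the same spans, which are now fixed. This reveals the corresponding matrix $\bar A'$. The matrix $A'+\bar A-\bar A'$ has the conditional law of $A$ and is independent of $\bar A'$. Calls to it can be simulated by calls to $A'$. Its data are
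\[
A'x+\sigma w+(\bar A-\bar A')x .
\]
With probability at least $1/2$ we have $\|\bar A'\|\le C$. The last term then lies in a known ball of radius $C\sqrt d$ and dimension at most $\eta d$. Cover this ball by a $\sqrt{\eta d}$-net with at most $(C/\sqrt\eta)^{\eta d}$ points.

Replacing the last term by its nearest net point shifts the mean of the Gaussian data by at most $\sqrt{\eta d}$. The likelihood ratio of this shift has second moment at most $e^{\eta d/\sigma^2}$. For each index in the net, adding that net point to $A'x+\sigma w$ and running the simulated network is a procedure covered by Proposition \ref{core}. Cauchy--Schwarz, a sum over the net, and an average over $\bar A'$ give
\[
p^2\le2\,e^{\eta d/\sigma^2}(C/\sqrt\eta)^{\eta d}e^{-cd}.
\]
We may decrease $\eta$ without changing $c$, so the claim follows.

The event $\|A\|\le C$ implies a constant bound on $\|\bar A\|$ before every run. For each fixed string, the probability that $\|A\|\le C$ and all $J$ runs succeed is therefore at most $e^{-cdJ/4}$.

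Let $p_0$ be the probability that $\|A\|\le C$ and one run with the trained weights $\theta(A)$ succeeds. Given $A$, the runs are independent. Jensen's inequality and a union bound over the weight strings give
\[
p_0^J\le2^Se^{-cdJ/4}.
\]
Since $S/J=O(qS/d)=o(d)$, we conclude that $p_0\to0$. \qed

\subsection{Proof of Theorem \ref{os}}

(a) The function $\phi$ is positive and nondecreasing. By induction, $t^{(k)}$ is nondecreasing and at most $t^*$, so it converges to $t^*$.

We show by induction that $t\le t^{(k)}$ after $k$ adjoint calls. At all times $e_{i1}\ge\Er_1(t)$. A subset whose last adjoint call was the $j$th one therefore contributes at most $\phi(t^{(j-1)})/m$ to $t$. These indices are distinct for distinct subsets, and the sum is largest when they are the most recent ones. This gives $t\le t^{(k)}$, with equality for cyclic layers.

(b) The same argument gives $t\le t^{(k+m)}$ after $k$ forward calls. Indeed, a subset whose last forward call was the $j$th one contributes at most $\phi(t^{(j+m-1)})/m$. Subsets with no forward call can be given distinct indices in $\{1-m,\dots,0\}$. So the cyclic schedule is optimal in both directions, up to one pass.

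The gaps $g_k=t^*-t^{(k)}$ are positive, are comparable to the excess error, and satisfy
\[
g_k=\frac{\rho+o(1)}m\sum_{j=1}^mg_{k-j}.
\]
Comparison with geometric sequences gives $g_k^{1/k}\to\zeta$, and hence the number of passes. By the arithmetic--geometric mean inequality, $1\ge\rho\zeta^{-(m+1)/2}$, which is the stated bound. Expanding at $\zeta=1$ gives $\log\rho\sim\frac{m+1}2\log\zeta$ as $\rho\to1$. \qed

\subsection{Proof of Theorem \ref{multi}}

Put $\nu_i=\delta_i/\delta$ and
\[
H_{\ell\ell'}=-\frac{(\phi^*)^2}{\delta}\lambda_\ell\lambda_{\ell'}\,\partial_{\ell'}\Er_\ell(t^*)\ge0 .
\]
Averaging \eqref{immse} over $x$ and passing to the limit shows that $(\Er_\ell)_\ell$ is the gradient of $\lim 2I(x;Y_t)/d$. Thus $H$ is symmetric, and its row and column sums are the $\rho_\ell$.

We use the two gaps
\[
g=\phi^*-\phi(t),\qquad g'=\phi^*-\sum_i\frac{\delta_i}{\sigma^2+\sum_\ell e_{i\ell}} .
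\]
Both lie in $[0,\phi^*]$ and are nonincreasing along a schedule. The excess error is comparable to $g$. Since $t\le(\phi^*-g')\lambda$ and $\rho>0$, we also have $g\ge cg'$ for a constant $c>0$.

(a) To count adjoint calls, let $u_{i\ell}$ be the value of $g$ just before the last adjoint call on the tile, or $\phi^*$ if there was none. Then
\[
s_{i\ell}\le\lambda_\ell\nu_i(\phi^*-u_{i\ell}).
\]
To count forward calls, define $u_{i\ell}$ in the same way from $g'$ and forward calls. Then
\[
e_{i\ell}\ge\lambda_\ell\Er_\ell\big((\phi^*-u_{i\ell})\lambda\big).
\]
Fix one direction and write $\bar g$ for its gap. Substitution gives $\bar g\ge G(u)$, where $G$ is nondecreasing on $[0,\phi^*]^{mL}$, vanishes at $0$, and has partial derivatives $\nu_i\rho_\ell$ there. For each $\kappa>0$ there is thus $c_0\in(0,\phi^*]$ such that
\[
G(u)\ge(1-\kappa)\sum_{i,\ell}\nu_i\rho_\ell u_{i\ell}\qquad\text{on }[0,c_0]^{mL}.
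\]

Fix $\ell$ and $0<\zeta<e^{-2r_\ell}$. Prepend one fictitious call, with no effect, on each tile of band $\ell$. Let $P$ be the number of passes over this band so far, including the fictitious pass. We prove by induction along the schedule that $\bar g\ge c_0\zeta^P$. We may assume that $\bar g<c_0$.

Let $a_i$ be the number of passes over band $\ell$ since the last call on $(i,\ell)$, including that call. By the induction hypothesis, $u_{i\ell}\ge c_0\zeta^{P-a_i}$, and this lower bound is at most $c_0$. For the other bands, $u_{i\ell'}\ge\bar g$.

Number the subsets from most to least recently called. Then $a_i\ge\nu_1+\dots+\nu_i$, so $\sum_i\nu_ia_i\ge1/2$. Monotonicity of $G$ and Jensen's inequality give
\[
\bar g\ge(1-\kappa)\big[(\rho-\rho_\ell)\bar g+\rho_\ell c_0\zeta^{P-1/2}\big].
\]
By the choice of $\zeta$, we have $\rho_\ell\zeta^{-1/2}>1-\rho+\rho_\ell$. For small $\kappa$ this closes the induction. The constant $c_0$ does not depend on the schedule. Letting $\zeta\uparrow e^{-2r_\ell}$ proves (a).

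(b) Put $T_\ell=r_\ell/(2L)$. At each clock time that is a positive multiple of $T_\ell$, make forward calls on all tiles of band $\ell$, and then adjoint calls on them. Break ties between bands arbitrarily. Every tile is called infinitely often, so $t$ converges to a fixed point, which must be $t^*$. Hence the gap $g'(\tau)$ at clock time $\tau$ tends to zero.

The latest forward calls on band $\ell$ occurred after time $\tau-T_\ell$. They used a value of $t_{\ell'}$ that was set after time $\tau-T_\ell-T_{\ell'}$. Linearizing, we obtain
\[
g'(\tau)\le(1+o(1))\sum_{\ell,\ell'}H_{\ell\ell'}\,g'(\tau-T_\ell-T_{\ell'}).
\]
By the row and column sums of $H$ and by convexity,
\[
\sum_{\ell,\ell'}H_{\ell\ell'}e^{T_\ell+T_{\ell'}}\le\sum_\ell\rho_\ell e^{r_\ell/L}\le\rho+\frac1L\sum_\ell\rho_\ell(e^{r_\ell}-1)=1 .
\]
Induction now gives $g'(\tau)=O(e^{-\vartheta\tau})$ for every $\vartheta<1$. The excess error is $O(g'(\tau-\max_\ell T_\ell))$. Band $\ell$ has received at most $\tau/T_\ell$ passes in each direction, which proves (b).

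(c) By the inequality proved in (a) for band $L$, both gaps stay above a positive constant during the first phase, whatever its length. Decrease $c_0$ below this constant. In the second phase, treat the $L$ consecutive calls in one direction on a subset as a single call. A block of adjoint calls leaves $e$ unchanged, and a block of forward calls leaves $t$ unchanged. So the bounds on $s_{i\ell}$ and $e_{i\ell}$ in (a) hold with $u_{i\ell}$ equal to the gap before the block. The induction in (a), started at the beginning of this phase, now applies with $\rho_\ell$ replaced by $\rho$. It gives $\bar g\ge c_0\zeta^P$ for every $\zeta<\rho^2$, which proves (c). \qed

\end{document}
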